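# Asymptotically Optimal Parameter Estimation Over a Collision Channel in Large Gaussian Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $N$ sensors holds one linear Gaussian measurement of an unknown vector. The sensors share $T$ slots of a channel that reports whether a slot was idle, successful or collided, and they may make $r$ transmissions per slot on average. We determine the minimax estimation error, with its leading constant, over all protocols, including those that use feedback, overhearing and collision resolution. For fixed dimensions, finitely many well-populated sensor types, $N/T\to\infty$ and $\log(N/T)=o(\sqrt T)$, this error is asymptotic to a design constant divided by $2C(r)T\log(N/T)$. The function $C(r)$ is explicit and saturates at $1.3445$ when $r=2.4487$, a load at which 70% of the slots collide. The corresponding constant of any collision-free schedule is at most $1$. The optimum is attained by a one-sided trigger and a closed-form estimator, with one feedback message and no retransmission.**

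***Index Terms*—Wireless sensor networks, collision channel, Cramér–Rao bounds, event-based communication, minimax estimation.**

## I. Introduction

A wireless sensor network is short of two resources. Batteries limit the number of transmissions, and a shared medium limits the number of slots in which they can take place. Event-based scheduling saves energy by letting each sensor decide from its own data whether to speak. Such decisions are uncoordinated, so packets collide. This paper asks how accurately a parameter can be estimated when both limits are present.

For the energy limit alone, censoring rules were studied in [1], [2]. Han *et al.* [3] introduced a stochastic trigger for which the maximum likelihood estimator has a closed form, and tuned it under a transmission rate constraint. They left open how to schedule important data when packets can collide and sensors can take their neighbors into account. That question is our starting point.

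For the shared medium, Vasconcelos and Martins [4] and Zhang *et al.* [5] studied threshold policies for one-shot estimation over a collision channel. The value of hearing the most extreme sensors first is known from distributed detection [6], as is the use of collisions as evidence [7]. Idle and collided slots are also used to count tags [8], in the tradition of estimation from pooled tests [9]. The lower bounds for adaptive counting in [10], [11] concern the order of the number of slots, not the constant. The Fisher information bounds for interactive protocols in [12] charge each sensor for its bits. They do not cover a channel on which one symbol depends on all the sensors.

The main difficulty is the converse. After a collision the measurements are no longer conditionally independent, and a protocol may query the same sensors again in overlapping groups. For data delivery this is a real advantage: it raises the throughput from $1/e$ to about $0.487$ [13]. We show that for estimation it brings no first-order gain. The contributions are as follows.

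1. We give a one-sided scheduler with a closed-form estimator, and compute its asymptotic error at every load.
2. We prove a matching bound on the Fisher information of every protocol, at every transmission budget, as $N/T\to\infty$.
3. Under Assumptions 1 and 2 below, we obtain the exact asymptotic minimax risk. For the spectral radius criterion of [3], the optimal design solves a semidefinite program (SDP).
4. We show that collisions should not be avoided. In the same regime, if $r\ge1.2$, our scheduler beats every collision-free scheme, even one whose arbitration is free.

To our knowledge, no converse with a sharp constant was known for this problem. Its proof uses a genie, an entropy inequality and a potential function. These devices have counterparts in the upper bounds on random access throughput [14]–[16].

Section II states the problem, Section III gives the scheduler, and Section IV proves the converse. Section V treats the optimal design. Sections VI and VII contain numerical values and concluding remarks.

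*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $A\ge B$ means that $A-B$ is positive semidefinite. $Q$ is the standard normal tail function, and $x_+=\max(x,0)$. Logarithms are natural.

## II. Problem Statement

Sensor $k$ observes
$$x_k=H_k^\top\theta+\nu_k,\qquad 1\le k\le N,\tag{1}$$
where $\theta\in\mathbb R^n$ is unknown and the $\nu_k\in\mathbb R^m$ are independent $\mathcal N(0,\Sigma)$ vectors. The matrices $H_k$ and $\Sigma>0$ are known, and $n,m$ are fixed. Put $G_k=H_k\Sigma^{-1/2}$ and $\xi_k=\Sigma^{-1/2}\nu_k$.

Let $\gamma_{k,t}\in\{0,1\}$ indicate that sensor $k$ transmits in slot $t\le T$. The channel output is
$$z_t=\begin{cases}\text{idle},&\text{if no sensor transmits},\\ (k,x_k),&\text{if only sensor }k\text{ transmits},\\ \text{collision},&\text{if two or more transmit}.\end{cases}$$
A *protocol* specifies each $\gamma_{k,t}$ as a measurable function of $x_k$, the past outputs and a random seed. The seed contains all randomization and is independent of the data. Thus the sensors have identities, overhear every delivered packet, and may retransmit.

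The estimator $\hat\theta$ is a function of $\mathcal Z=(\text{seed},z_1,\dots,z_T)$. With $\Gamma=\sum_{k,t}\gamma_{k,t}$, the transmission constraint is
$$\mathbb E_\theta[\Gamma]\le rT\tag{2}$$
for a fixed $r\in(0,\infty]$. The transmission rate per sensor is then at most $rT/N$.

The error matrix is $\mathrm{MSE}(\theta)=\mathbb E_\theta[(\hat\theta-\theta)(\hat\theta-\theta)^\top]$. The score of $\mathcal Z$ is the conditional mean of the full-data score, so its Fisher information matrix is
$$\mathfrak I(\theta)=\operatorname{Cov}_\theta\Big(\mathbb E_\theta\Big[\sum_kG_k\xi_k\,\Big|\,\mathcal Z\Big]\Big).\tag{3}$$
The geometry of the network enters through the set
$$\mathcal W=\operatorname{conv}\{G_kvv^\top G_k^\top:\ k\le N,\ \|v\|=1\}.$$

*Assumption 1:* The $H_k$ take values in a fixed finite set of types, whose columns together span $\mathbb R^n$. Each type has at least $\alpha N$ sensors, for a fixed $\alpha>0$.

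*Assumption 2:* $N/T\to\infty$ and $\log(N/T)=o(\sqrt T)$.

We answer three questions.

1. How much information can one slot carry for a given $r$?
2. Should collisions be avoided, resolved, or left alone?
3. Which scheduler and estimator minimize the error?

## III. A One-Sided Scheduler With a Closed-Form Estimator

We first consider a slot in which the number $K$ of transmitters is Poisson with mean $p$. For $d\in\{1,2\}$ define the following functions of $p$:
$$P_d=\Pr\{K\ge d\},\qquad \ell_d=-\log P_d,\qquad y_d=\mathbb E[K-d\mid K\ge d],$$
$$g_d=p(\log P_d)',\qquad h_d=-p^2(\log P_d)''.$$
In particular, $g_1=p/(e^p-1)$ and $g_2=p^2/(e^p-1-p)$. The Fisher information of $\min(K,2)$ about $\log p$ is
$$\psi(p)=pe^{-p}+P_2h_2=e^{-p}\Big[p^2+p(p-1)^2+\frac{p^4}{e^p-1-p}\Big].\tag{4}$$

*Lemma 1:* We have $y_d=p+g_d-d$ and $0<h_d=g_d(1+y_d)<d$. Moreover,
$$\psi'(p)=pe^{-p}\big(1+1/p-y_2(p)^2\big).\tag{5}$$
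Hence $\psi$ increases up to a unique maximizer $\lambda^*\approx2.4487$, and $\psi(\lambda^*)\approx1.3445$.

The proof is in the Appendix. Define
$$C(r)=\psi\big(\min(r,\lambda^*)\big).$$

The scheduler rests on a property of the Gaussian tail. A small shift $\Delta$ of the mean multiplies the probability of exceeding a high threshold $R$ by about $e^{R\Delta}$. The load of a slot is therefore a sensitive measurement of $\theta$.

Fix a load $\lambda>0$ and a positive definite $W\in\mathcal W$. By Assumption 2 we can choose $T_0=o(T)$ with $\sqrt T\log(N/T)=o(T_0)$. Let $M=\lfloor\alpha N/(2T)\rfloor$, and let $R$ solve $MQ(R)=\lambda$. Set
$$\omega(0)=-\lambda,\qquad\omega(1)=1-\lambda,\qquad\omega(j)=g_2(\lambda)\quad(j\ge2).$$
Let $\bar\omega(\Delta)$ be the mean of $\omega(K)$ when $K\sim\mathrm{Bin}(M,Q(R-\Delta))$.

**Algorithm 1: One-sided random access**

1. In each of the first $T_0$ slots one new sensor transmits, the types taking turns. The estimator broadcasts the weighted least squares estimate $\hat\theta_0$.
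2. Each later slot $t$ is assigned $M$ unused sensors of one type $G_{(t)}$ and a unit vector $v_t$. With $u_t=G_{(t)}v_t$, the assignment is chosen so that $T^{-1}\sum_tu_tu_t^\top\to W$.
3. A sensor assigned to slot $t$ transmits if and only if $v_t^\top\Sigma^{-1/2}(x_k-H_k^\top\hat\theta_0)>R$.
4. With $K_t$ the number of transmitters in slot $t$, output
$$\hat\theta=\hat\theta_0+\Big(\bar\omega'(0)\sum_{t>T_0}u_tu_t^\top\Big)^{-1}\sum_{t>T_0}u_t\big(\omega(K_t)-\bar\omega(0)\big).\tag{6}$$

The value $\omega(K_t)$ depends only on whether the slot was idle, successful or collided. After the first stage, no packet content is used.

*Theorem 1:* Under Assumptions 1 and 2, Algorithm 1 satisfies, uniformly in $\theta\in\mathbb R^n$,
$$\mathbb E_\theta[\Gamma]/T\to\lambda,\qquad 2\psi(\lambda)\,T\log(N/T)\,\mathrm{MSE}(\theta)\to W^{-1}.$$

The proof is in the Appendix.

*Remark 1:* The asymmetry of the trigger matters. If a trigger is symmetric about $H_k^\top\theta$, as is the optimally centered trigger of [3], its firing probability has zero gradient at $\theta$. Idle and collided slots of fresh sensors then have zero score.

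## IV. The Fisher Information of an Arbitrary Protocol

We first treat sensors that hold one rarely active bit, and then reduce the Gaussian model to that case. The following lemma supplies the multipliers of the converse. It is proved in the Appendix.

*Lemma 2:* Let $0<\lambda\le\lambda^*$, $\zeta=\psi'(\lambda)$ and $\mu=\psi(\lambda)-\lambda\zeta$. There exist $a,b,c\ge0$ with the following properties.

1. $a\le\zeta\le1$, $b<0.1$ and $1/2\le c\le0.84$. If $b>0$, then $c>0.75$ and $\zeta<0.03$.
2. For $d\in\{1,2\}$ and all $p>0$,
$$h_d\le d/2+ay_d+b\ell_d+cg_d.\tag{7}$$
3. For all $p>0$,
$$\Omega(p):=pe^{-p}+P_2(1+ay_2+b\ell_2+cg_2)-\zeta p\le\mu.\tag{8}$$

By (4), (7) and (8), $\mu\ge\psi(p)-\zeta p$ for all $p$. Since $\psi(0^+)=0$, $\psi(1)>0.88$ and $\psi(2)>1.3$,
$$\mu\ge\max\{0,\ 0.88-\zeta,\ 1.3-2\zeta\}.\tag{9}$$

### A. Binary Sensors

Let sensor $k$ hold a bit $B_k$. The bits are independent with $\Pr\{B_k=1\}=\varepsilon=1-e^{-\delta}$, and a sensor is called *active* if its bit is 1. Protocols are defined as before, with $B_k$ in place of $x_k$. Fix vectors $s_k$ with $\|s_k\|\le1$. In this subsection $\delta$ is sufficiently small, and all constants in $O(\cdot)$ are absolute.

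We use two perturbations of the law of the bits. They replace $\delta$ by
$$\delta_k=\delta(1+\vartheta^\top s_k)\qquad\text{or}\qquad\delta_k=\tau\delta.$$
Everything is evaluated at $\vartheta=0$ and $\tau=1$. The two scores are $(\delta/\varepsilon)\sum_ks_k(B_k-\varepsilon)$ and $(\delta/\varepsilon)\sum_k(B_k-\varepsilon)$.

Past collisions leave behind a *system* of requirements
$$\sum_{k\in U_j}B_k\ge d_j,\qquad d_j\in\{1,2\},$$
where the sets $U_j$ may overlap arbitrarily. We call $d_j$ the demand. Let $\mathcal E$ be the event that all requirements hold, and let $F>0$ be its probability. Define
$$I=-\operatorname{tr}\nabla_\vartheta^2\log F,\qquad S=\partial_\tau\log F,\qquad L=-\log F,$$
$$D=\sum_jd_j,\qquad X=\mathbb E\Big[\sum_j\Big(\sum_{k\in U_j}B_k-d_j\Big)\,\Big|\,\mathcal E\Big].$$
The last four quantities are nonnegative, and
$$S=(\delta/\varepsilon)\,\mathbb E\Big[\sum_k(B_k-\varepsilon)\,\Big|\,\mathcal E\Big].\tag{10}$$
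For positive functions $f_i$ with sum $F$, direct differentiation gives
$$-\operatorname{tr}\nabla^2\log F\le\sum_i\frac{f_i}{F}\big(-\operatorname{tr}\nabla^2\log f_i\big),\tag{11}$$
the difference being the variance of $\nabla\log f_i$ under the weights $f_i/F$.

*Lemma 3:* There is an absolute constant $C_0\ge1$ such that, with $\eta=C_0\sqrt\delta$, every system satisfies
$$I\le(\tfrac12+\eta)D+aX+bL+cS.\tag{12}$$

*Proof:* Consider first a single requirement $(U,d)$. Put $p=|U|\delta$ and $\Lambda=\sum_{k\in U}\delta_k$.

Suppose that $d=2$ and $p\le\sqrt\delta$. Partitioning $\mathcal E$ by the first two active sensors of $U$ gives
$$F=\sum_{i<j}(1-e^{-\delta_i})(1-e^{-\delta_j})\exp\Big(-\sum_{k<j,\,k\ne i}\delta_k\Big),$$
with all indices in $U$. Hence $I\le2h_1(\delta)\le2$ by (11). Also $S\ge2-p$ by (10). Since $c\ge1/2$, (12) follows.

In all other cases we claim that
$$I\le h_d(p)+O(\sqrt\delta),\qquad S\ge g_d(p)-O(\sqrt\delta),\qquad L\ge\ell_d(p).\tag{13}$$
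We have $\Lambda=p(1+\vartheta^\top\bar s)$ with $\|\bar s\|\le1$, so $-\operatorname{tr}\nabla^2\log P_d(\Lambda)=\|\bar s\|^2h_d(p)$. For $d=1$ we have $F=P_1(\Lambda)$, and the claim follows. For $d=2$, put $\phi(x)=e^x-1-x$. Then
$$F=P_2(\Lambda)(1-\varrho),\qquad\varrho=\sum_{k\in U}\phi(\delta_k)/\phi(\Lambda).$$
Since $x\phi'/\phi=O(1+x)$ and $x^2\phi''/\phi=O((1+x)^2)$, the quantity $\varrho$, its first derivatives and its Laplacian are all
$$O\big((1+p)^2p\delta/\phi(p)\big)=O(\delta/p)=O(\sqrt\delta).$$
This proves (13).

By (10), $X=(\varepsilon/\delta)(S+p)-d$. If $p\le\delta^{-1/2}$, then $X\ge y_d(p)-O(\sqrt\delta)$, and (12) follows from (7). If $p>\delta^{-1/2}$, then (13) gives $I\le1/2$, and (12) is immediate.

All five quantities are additive over disjoint sets. Hence (12) holds whenever the $U_j$ are disjoint.

For a general system we use induction on the number of sensors involved. Suppose that sensor $k$ appears in two or more requirements. Fixing $B_k=i$ produces a smaller system: delete $k$, lower by $i$ the demands of the requirements that contained it, and discard those whose demand reaches zero.

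Let $\pi=\Pr\{B_k=1\mid\mathcal E\}$. Since $\mathcal E$ is increasing, $\pi\ge\varepsilon$. Let a bar denote the average over the two smaller systems, with weight $\pi$ on $i=1$. A system of weight zero is omitted. From (11), $h_1(\delta)\le1$ and the construction,
$$I\le\pi+\bar I,\qquad D\ge2\pi+\bar D,\qquad X\ge\bar X.$$
From (10) and Bayes' rule,
$$S=\bar S+\frac\delta\varepsilon(\pi-\varepsilon)\ge\bar S,\qquad L=\bar L+\pi\log\frac\pi\varepsilon+(1-\pi)\log\frac{1-\pi}{1-\varepsilon}\ge\bar L.$$
The induction hypothesis now gives (12). ∎

The next theorem is the core of the paper. It bounds the information of every protocol by each tangent of $\psi$.

*Theorem 2:* Let $Y$ be the output of any deterministic $T$-slot protocol for binary sensors. For every $\lambda\in(0,\lambda^*]$,
$$\mathbb E\Big\|\mathbb E\Big[\sum_ks_k(B_k-\varepsilon)\,\Big|\,Y\Big]\Big\|^2\le\big(\psi(\lambda)+O(\sqrt\delta)\big)T+\psi'(\lambda)\big(\mathbb E[\Gamma]-\lambda T\big).\tag{14}$$

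*Proof:* **Step 1: an enlarged history.** We maintain a set of *known* sensors, whose bits have been revealed. Before each slot a genie makes *probes*. As long as fewer than two known sensors are about to transmit, it reveals the bit of an unknown sensor that would transmit if its bit were 0, provided there is one. At most two probes per slot return 0.

After the probes, let $d=(2-\text{number of known transmitters})_+$. If $d=0$, a collision is certain, and we set $K=0$. Otherwise let $U$ be the set of unknown sensors that transmit when active, and let $K$ count its active members. No other unknown sensor transmits. The output then has one of two effects.

- If $K<d$, all bits in $U$ become known.
- If $K\ge d$, the requirement $(U,d)$ is added.

Whenever a bit becomes known, the system is reduced as in Lemma 3.

The enlarged history therefore states exactly that the known bits have given values and that the unknown bits satisfy a system. Let $N_0$ and $N_1$ count the known zeros and ones, and put $V=\delta(N_0+N_1)$.

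**Step 2: a potential.** The probability of an enlarged history is $F$ times the probability of its known bits. Since $\delta/\varepsilon\ge1$, the left side of (14) is at most the trace of the Fisher information of the final enlarged history about $\vartheta$. Computing this trace from second derivatives bounds it by $\mathbb E[N_1+I]$.

The score in $\tau$ has mean zero, so
$$\mathbb E[S]=\mathbb E[\delta N_0-g_1(\delta)N_1]\le\mathbb E[V-N_1],$$
where we used $g_1(\delta)+\delta\ge1$.

The excess of a requirement over its demand does not change until the requirement is discarded. Hence $\mathbb E[X]\le\mathbb E\sum_t(K_t-d_t)_+$. Also $\Gamma\ge\sum_t(K_t+2-d_t)$. Define
$$\Psi=(1-c)N_1+cV+(\tfrac12+\eta)D+bL,$$
which is initially zero. By Lemma 3, the left side of (14), minus $\zeta\mathbb E[\Gamma]$, is at most
$$\mathbb E\sum_{\text{probes}}\Delta\Psi+\mathbb E\sum_{\text{slots}}\Xi,\qquad\Xi:=\Delta\Psi+a(K-d)_+-\zeta(K+2-d),$$
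where $\Delta$ denotes the increment in one step.

We show that the probes contribute $O(\delta T)$ and that each slot contributes at most $\mu+O(\sqrt\delta)$. This gives (14). Below, probabilities and expectations are conditional on the enlarged past.

**Step 3: probes.** For a probe, $\mathbb E[\Delta L]$ is minus the relative entropy of the bit's conditional law with respect to its prior. It is therefore nonpositive.

If the sensor lies in a requirement, the other terms of $\Delta\Psi$ total at most $1-c+c\delta-\frac12-\eta\le0$ on outcome 1, and at most $\delta$ on outcome 0. If it lies in none, their mean is $(1-c)\varepsilon+c\delta\le\delta$. In both cases $\mathbb E[\Delta\Psi]\le2\delta\Pr\{\text{outcome }0\}$. All probes together contribute at most $4\delta T$.

**Step 4: slots with $d\le1$.** If $d=0$, then $\Xi\le0\le\mu$.

Let $d=1$, $\beta=|U|\delta$ and $\pi_0=\Pr\{K=0\}$. Since $\mathcal E$ is increasing, $\pi_0\le e^{-\beta}$. The mean of $\Delta L$ is the binary entropy of $\pi_0$ minus $\beta\pi_0$, so it is at most $\log2$. Using $a\le\zeta$,
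$$\mathbb E[\Xi]\le c\beta\pi_0+\tfrac12(1-\pi_0)+\eta+b\log2-\zeta\le\tfrac12+e^{-3/2}+0.07+\eta-\zeta.$$
By (9), this is at most $\mu+\eta$.

**Step 5: slots with $d=2$.** An empty $U$ gives $\Xi=0$. Otherwise put
$$\beta=|U|\delta,\qquad\beta'=|U|(e^\delta-1)=\beta(1+O(\delta)),\qquad\pi_2=\Pr\{K\ge2\}.$$
Let $F_{\rm new}$ be the value of $F$ after the slot. An idle slot, a success of a given sensor and a collision have the respective probabilities
$$e^{-\beta}\frac{F_{\rm new}}F,\qquad e^{-\beta}(e^\delta-1)\frac{F_{\rm new}}F,\qquad\frac{F_{\rm new}}F.\tag{15}$$
For any $\bar\beta\ge\beta$, give these outcomes the reference weights $e^{-\bar\beta}$, $e^{-\bar\beta}(e^\delta-1)$ and $P_2(\bar\beta)$. The weights sum to at most $1+O(\delta)$. Jensen's inequality, applied to the logarithm of weight over probability, yields
$$\mathbb E[\Delta L]\le(1-\pi_2)(\bar\beta-\beta)+\pi_2\ell_2(\bar\beta)+O(\delta).\tag{16}$$

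Put $\sigma=1-c-\zeta\le1/2$ and define
$$f(0)=c\bar\beta,\qquad f(1)=c\bar\beta+\min(\sigma,0),$$
$$f(j)=1+b\ell_2(\bar\beta)-2\zeta-(\zeta-a)(j-2)\quad(j\ge2).$$
Apart from $b\Delta L$, an idle slot contributes $c\beta$ to $\Xi$. A success contributes at most $c\beta+\sigma$.

If the successful sensor lies in a requirement, then $D$ drops, and the contribution is at most $c\beta+\sigma-\frac12\le c\beta+\min(\sigma,0)$. If it lies in none, then $F_{\rm new}\le F$. By (15), successes of this second kind have total probability at most $\beta'e^{-\beta}$. Combining these facts with (16) and $b\le c$, we obtain
$$\mathbb E[\Xi]\le\mathbb E[f(K)]+\sigma_+\beta e^{-\beta}+O(\sqrt\delta).\tag{17}$$

The function $f$ is nonincreasing exactly when
$$c\bar\beta+\min(\sigma,0)\ge1+b\ell_2(\bar\beta)-2\zeta.\tag{18}$$
Let $\beta_0\ge0$ be the least $\bar\beta$ satisfying (18), where $b\ell_2$ is read as 0 if $b=0$. There are two cases.

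*Case $\beta\ge\beta_0$.* Take $\bar\beta=\beta$. Harris' inequality [17] states that increasing functions of independent bits are nonnegatively correlated. Conditioning on $\mathcal E$ therefore cannot increase the mean of $f(K)$, so we may take $K\sim\mathrm{Bin}(|U|,\varepsilon)$ in (17).

If $\beta>\delta^{-1/2}$, the resulting bound is at most $1-2\zeta+O(\sqrt\delta)$, which suffices by (9).

If $\beta\le\delta^{-1/2}$, we may replace the binomial law by the Poisson law of mean $\beta$ at a cost $O(\sqrt\delta)$. Indeed, $f$ is affine with slope in $[-1,0]$, apart from corrections of size $O(1+\beta)$ at 0 and 1. The two laws agree at 0, differ by $(\beta'-\beta)e^{-\beta}$ at 1, and have means within $\beta\delta$. Under the Poisson law,
$$\mathbb E[f(K)]+\sigma_+\beta e^{-\beta}=\Omega(\beta)\le\mu.$$

*Case $\beta<\beta_0$.* Take $\bar\beta=\beta_0$, so that (18) is an equality. By (17), it suffices to show that $c\beta_0+\sigma_+/e\le\mu$.

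- If $\sigma<0$, then $b=0$ by Lemma 2. The left side equals $c-\zeta\le0.84-\zeta$.
- If $\sigma\ge0$ and $b=0$, it is at most $1+1/(2e)-2\zeta$.
- If $b>0$, then $0<\sigma<1/4$ and $\beta_0\ge(1-2\zeta)/c>1$. Since $\ell_2(1)<1.34$, it is at most $1.134+1/(4e)-2\zeta$.

Each of these bounds is at most $\mu$ by (9). ∎

### B. Gaussian Sensors

A *polling procedure* is a finite adaptive sequence of questions of the form "is $x_k\in\mathcal A$?", in which a positive answer also reveals $x_k$.

*Lemma 4:* Let $\mathbb E[f_k(x_k)]=0$ and $\|f_k\|\le1$. If a polling procedure receives at most $T'$ positive answers, then
$$\mathbb E\Big\|\mathbb E\Big[\sum_kf_k(x_k)\,\Big|\,\text{history}\Big]\Big\|^2\le8T'.$$

*Proof:* The $x_k$ remain independent given the history, so a question to sensor $k$ changes only the conditional mean of $f_k$. Let $\pi$ be the conditional probability of a positive answer. The martingale increment has norm at most 2. On a negative answer it is a fixed vector, whose norm is also at most $2\pi/(1-\pi)$ because the increment has mean zero. The second moment of the increment is thus at most $4\pi+4\pi$. Summing over the questions proves the claim. ∎

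*Theorem 3:* For every protocol, every $\theta$ at which (2) holds and every matrix $\Pi\ge0$,
$$\operatorname{tr}\big(\Pi\,\mathfrak I(\theta)\big)\le\big(C(r)+o(1)\big)\,2T\log(N/T)\max_{W\in\mathcal W}\operatorname{tr}(\Pi W).\tag{19}$$
The term $o(1)$ depends only on $m$ and $N/T$, and vanishes as $N/T\to\infty$. Assumption 1 and the upper bound on $N/T$ in Assumption 2 are not needed.

*Proof:* The maximum in (19) equals $\max_k\|\Pi^{1/2}G_k\|^2$. If it is zero the claim is trivial, so we normalize it to 1. Define $R$ by
$$\mathbb E\big[\|\xi_1\|^2\mathbf 1\{\|\xi_1\|>R\}\big]=T/N.$$
Then $R^2\sim2\log(N/T)$. Split each vector $\Pi^{1/2}G_k\xi_k$ into three parts, according to whether $\|\xi_k\|$ lies in $[0,\sqrt R]$, $(\sqrt R,R]$ or $(R,\infty)$. Each part has mean zero by symmetry. For each of the three sums we bound the second moment of its conditional mean given $\mathcal Z$.

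*Outer part.* By independence, the bound is $T$.

*Inner part.* A slot can be simulated by asking the sensors in turn whether they transmit, stopping at the second positive answer. Lemma 4 with $T'=2T$ gives the bound $16RT$.

*Middle part.* Let $B_k=\mathbf 1\{\sqrt R<\|\xi_k\|\le R\}$ and $\varepsilon=\mathbb E[B_k]$, so that $\varepsilon\to0$. Generate $\xi_k$ as $\xi_k^{B_k}$. Here $B_k,\xi_k^0,\xi_k^1$ are independent, and $\xi_k^i$ has the law of $\xi_k$ given $B_k=i$. Since $\mathbb E[\xi_k^1]=0$,
$$\mathbb E\big[(B_k-\varepsilon)\xi_k^1\mid\xi_1,\dots,\xi_N,\text{seed}\big]=(1-\varepsilon)B_k\xi_k.$$
The conditional mean of the middle sum therefore equals
$$\frac R{1-\varepsilon}\,\mathbb E\Big[\sum_ks_k(B_k-\varepsilon)\,\Big|\,\mathcal Z\Big],\qquad s_k=\Pi^{1/2}G_k\xi_k^1/R.$$
Its second moment can only increase if we also condition on all $\xi_k^0$ and $\xi_k^1$. Given these vectors and the seed, the protocol is a deterministic protocol for binary sensors, and $\|s_k\|\le1$.

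Apply Theorem 2 with $\lambda=\min(r,\lambda^*)$ and average. The last term of (14) has nonpositive mean, either by (2) or because $\psi'(\lambda^*)=0$. This gives the bound $(C(r)+o(1))R^2T$.

By (3) and the triangle inequality,
$$\sqrt{\operatorname{tr}(\Pi\mathfrak I)/T}\le1+4\sqrt R+R\sqrt{C(r)+o(1)},$$
which proves (19). ∎

Every protocol that never collides can be simulated by a polling procedure with at most $T$ positive answers. Polling also models ideal arbitration, since unanswered questions are free.

*Proposition 1:* Every polling procedure with at most $T$ positive answers satisfies (19) with $C(r)$ replaced by 1.

*Proof:* Use the same three parts. The outer and inner bounds still hold. For the middle part, condition on the seed and all $\xi_k^0,\xi_k^1$. A question then reveals either nothing new or one new bit. In the latter case the martingale increment has second moment at most $\varepsilon(1-\varepsilon)$, while the answer is positive with probability $\varepsilon$, $1-\varepsilon$ or 1. The left side of (14) is therefore at most $T$. ∎

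## V. Design of the Optimal Scheduler

Let $\Phi$ be a norm on symmetric matrices such that $0\le A\le B$ implies $\Phi(A)\le\Phi(B)$. The trace norm and the spectral radius are examples. Let $\Theta\subseteq\mathbb R^n$ have nonempty interior. Define
$$\mathcal R_{N,T}(r)=\inf\ \sup_{\theta\in\Theta}\Phi(\mathrm{MSE}(\theta)),$$
where the infimum is over all estimators and all protocols satisfying (2) on $\Theta$.

*Theorem 4:* Under Assumptions 1 and 2, for every $r\in(0,\infty]$,
$$\mathcal R_{N,T}(r)\sim\frac{\min_{W\in\mathcal W,\,W>0}\Phi(W^{-1})}{2\,C(r)\,T\log(N/T)}.\tag{20}$$
For collision-free schemes the risk is asymptotically at least the same expression with $C(r)$ replaced by 1.

*Proof:* The minimum exists because $\mathcal W$ is compact, contains a positive definite matrix, and $\Phi(W^{-1})$ diverges near singular $W$.

For the upper bound, apply Theorem 1 with a minimizer $W$ and any $\lambda<\min(r,\lambda^*)$. Constraint (2) eventually holds. Then let $\lambda$ increase to $\min(r,\lambda^*)$.

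For the lower bound, take a smooth prior density $\varpi$ with compact support in the interior of $\Theta$ and finite Fisher matrix $\mathfrak I_0$. The van Trees inequality [18] states that
$$\int\mathrm{MSE}(\theta)\varpi(\theta)\,d\theta\ge J^{-1},\qquad J=\mathfrak I_0+\int\mathfrak I(\theta)\varpi(\theta)\,d\theta.$$
It applies here by integration by parts in the Gaussian density of the full data, followed by the Cauchy–Schwarz inequality. Convexity and monotonicity of $\Phi$ show that the risk is at least $\Phi(J^{-1})$.

By Theorem 3, the matrices $\tilde J=J/(2C(r)T\log(N/T))$ are bounded along any sequence of admissible protocols. Every limit point $J_\infty$ satisfies $\operatorname{tr}(\Pi J_\infty)\le\max_{\mathcal W}\operatorname{tr}(\Pi W)$ for all $\Pi\ge0$. By convex separation, $J_\infty\le W$ for some $W\in\mathcal W$.

Along the corresponding subsequence, $\Phi(\tilde J^{-1})\ge\Phi((W+\epsilon\mathrm I_n)^{-1})$ eventually, for each $\epsilon>0$. Letting $\epsilon\to0$ proves (20). The last assertion follows in the same way from Proposition 1. ∎

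In (20), the channel and the transmission budget enter only through $C(r)$, and the sensor geometry only through $\mathcal W$. Let $G^{(i)}$ range over the types. For the spectral radius, the numerator is the reciprocal of the value of the following SDP.

*Problem 1:*
$$\max_{t,\{Z_i\}}\ t\quad\text{s.t.}\quad\sum_iG^{(i)}Z_iG^{(i)\top}\ge t\,\mathrm I_n,\qquad Z_i\ge0,\qquad\sum_i\operatorname{tr}Z_i=1.$$

The eigenvectors of the $Z_i$ are the trigger directions in Algorithm 1, and the eigenvalues are their shares of the slots.

## VI. Numerical Values

The table evaluates (4) and the limiting fractions of successful and collided slots under the optimal scheduler.

| $r$ | 0.5 | 1 | 1.2 | 1.5 | 2 | $\ge\lambda^*$ |
|---|---|---|---|---|---|---|
| $C(r)$ | 0.482 | 0.880 | 1.006 | 1.156 | 1.305 | 1.345 |
| Successes | 0.303 | 0.368 | 0.361 | 0.335 | 0.271 | 0.212 |
| Collisions | 0.090 | 0.264 | 0.337 | 0.442 | 0.594 | 0.702 |

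The load $r=1$ maximizes the number of packets that this scheduler delivers, but it gives only 65% of the attainable information. At saturation the constant exceeds the collision-free bound by 34%, although fewer than one slot in four delivers a packet.

## VII. Concluding Remarks

We have determined the first-order tradeoff among slots, transmissions and estimation error in a large Gaussian network with a collision channel. To first order it is optimal to use one-sided triggers, to load the channel up to $\lambda^*$ if the budget permits, and never to resolve a collision.

The relative error in (20) may decay slowly, since the expansion is in $\log(N/T)$. The scheduler also relies on a known Gaussian tail and on error-free collision detection. The second-order term remains open. So does the channel that cannot distinguish a collision from silence, for which the events left by past slots are no longer increasing.

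## Appendix

A dot denotes $p\,\frac{d}{dp}$. We put $w_d=d-h_d$.

*Proof of Lemma 1:* We have
$$P_d=\frac{p^d}{(d-1)!}\int_0^1t^{d-1}e^{-pt}\,dt.$$
Let $t$ have density proportional to the integrand. Then $g_d=d-p\,\mathbb E[t]$ and $w_d=p^2\operatorname{Var}(t)>0$. The Poisson score gives $g_d=\mathbb E[K-p\mid K\ge d]$, so
$$y_d=p+g_d-d=p(1-\mathbb E[t]).$$
Differentiating $g_d=p^de^{-p}/((d-1)!P_d)$ and omitting the subscript,
$$\dot g=-gy,\qquad h=g-\dot g=g(1+y),\qquad\dot y=y+w,\qquad\dot h=g(w-y^2),\qquad\dot\ell=-g.\tag{21}$$
Substitution in (4) gives (5). The last factor of (5) decreases strictly from $+\infty$ to $-\infty$. ∎

*Proof of Lemma 2:* By the preceding proof, $y_d$ increases from 0 to $\infty$ and $g_d$ decreases from $d$ to 0. Also $y_2\ge p/3$, since $\mathbb E[t]\le2/3$. As $p\to0$,
$$w_1\sim y_1^2/3,\qquad w_2\sim y_2^2/2.\tag{22}$$
Functions without a subscript refer to $d=2$.

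**(i) The function $\chi=w/y-y$ is strictly decreasing.** Put $\kappa=w/y^2$ and $q=1+\kappa-g(1-\kappa)$. By (21),
$$\dot\chi=y\big[g(1-\kappa)-(1+\kappa y)(1+\kappa)\big]<-yq,\qquad\dot\kappa=g(1-\kappa)-2\kappa(1+\kappa y).$$
By (22), $q\to1/2$ as $p\to0$. Suppose that $q$ has a first zero. There $\kappa=(g-1)/(g+1)$, so $g>1$ and $\kappa<1/3$. Also $y<1$, because $g(1+y)<2$. It follows that
$$\dot\kappa=1-\kappa-2\kappa^2y>0,\qquad\dot q=(1+g)\dot\kappa+gy(1-\kappa)>0.$$
This is impossible at a first zero, so $q>0$ everywhere.

Since $\chi\to0$ as $p\to0$, we also obtain $w<y^2$, and $h$ is decreasing. The function
$$A=h+g\chi=g(1+w/y)$$
satisfies $A<2$ and $\dot A=g\dot\chi<0$.

**(ii) Inequality (7) for $d=2$.** For $a,b\ge0$ and real $c$, let $f=h-ay-b\ell-cg$. Then
$$\frac{\dot f}{gy}=\chi+c+\frac by-a\,\frac{y+w}{gy}.$$
By (21), the last fraction has logarithmic dot derivative $(y^2-w)\big(g/(y+w)+1/y\big)>0$. The right side is therefore strictly decreasing, so any stationary point of $f$ is its global maximum.

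With all functions evaluated at $\lambda$, choose
$$a=\frac{y(A-1)_+}{y+w+y^2},\qquad b=\frac{y(1-A)_+}{g-y\ell},\qquad c=\frac{h-1-ay-b\ell}{g}.\tag{23}$$
Here $g-y\ell>0$, because $d\ell/dg=1/y$ increases with $g$, and $\ell\to0$ as $g\to0$. With this choice $f(\lambda)=1$ and
$$\dot f(\lambda)=y(A-1)-a(y+w+y^2)+b(g-y\ell)=0.$$
Hence $f\le1$, which is (7) for $d=2$.

**(iii) The bounds on the multipliers.** The bounds $0\le\zeta\le1$ follow from (5). For the others we use the following rounded values of the closed forms above.

| $p$ | 1 | 1.7 | 2.2 | 2.39 | 2.4 | 2.45 |
|---|---|---|---|---|---|---|
| $g$ | 1.3922 | 1.0418 | 0.8309 | 0.7592 | 0.7556 | 0.7376 |
| $y$ | 0.3922 | 0.7418 | 1.0309 | 1.1492 | 1.1556 | 1.1876 |
| $h$ | 1.9383 | 1.8147 | 1.6875 | 1.6318 | 1.6287 | 1.6135 |
| $A$ | 1.6114 | 1.3021 | 1.0828 | 1.0025 | 0.9983 | 0.9776 |

The function $h+\chi(2.4)g$ is stationary at $2.4$. By (ii), it is everywhere at most $A(2.4)<1$. Since $-\chi(2.4)<0.84$, (23) gives $c<0.84$. If $b=0$, letting $p\to0$ in $f\le1$ gives $c\ge1/2$.

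If $b>0$, then $a=0$ and $2.39<\lambda<2.45$. Monotonicity and $\ell(2.39)<0.373$ give
$$b\le\frac{1.188\times0.023}{0.737-1.188\times0.373}<0.1,\qquad c\ge\frac{0.613-0.0373}{0.76}>0.75.$$
By (5), $\psi'$ decreases on $[1,\lambda^*]$, so $\zeta\le\psi'(2.39)<0.03$.

It remains to prove $a\le\zeta$. We may assume $a>0$, so that $b=0$ and $\lambda<2.4$. The identity
$$\Omega(p)=\psi(p)-\zeta p+P_2(1-f)$$
shows, for every $\lambda$, that $\Omega(\lambda)=\mu$ and $\Omega'(\lambda)=0$. Direct differentiation, using $(P_2y)'=P_2$, gives
$$\frac{e^p}{p}\,\Omega'(p)=\frac{1-\zeta}p-a-(\zeta-a)\frac{e^p-1}p+c(2-p)+b(\ell-1).\tag{24}$$
At $p=\lambda$ and $b=0$ this becomes
$$(\zeta-a)e^\lambda=1-a(1+\lambda)+c\lambda(2-\lambda).\tag{25}$$

By (23), $a\le(A-1)_+/(1+y)$, and this bound is nonincreasing in $\lambda$. For $\lambda\le1$ it gives $a\le3/(3+\lambda)$. The right side of (25) is then at least
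$$\frac{\lambda(2-\lambda-\lambda^2)}{2(3+\lambda)}\ge0.$$
On $[1,1.7]$, $[1.7,2.2]$ and $[2.2,2.4]$, the table gives $a\le0.44$, $0.18$ and $0.05$. The right side of (25) is respectively at least
$$1-0.44(2.7)+0.5(0.51),\qquad1-0.18(3.2)-0.84(0.44),\qquad1-0.05(3.4)-0.84(0.96).$$
All three numbers are positive. This proves part 1.

**(iv) Inequality (8).** Since $a\le\zeta\le1$, the right side of (24) is strictly decreasing. The stationary point $\lambda$ is therefore the global maximizer of $\Omega$.

**(v) Inequality (7) for $d=1$.** Regard $\bar g_d=g_d/d$ as a function of $y=y_d$. Then $w_d=d(1-(1+y)\bar g_d)$, and (21) gives
$$\frac{d\bar g_d}{dy}=-\frac{y\,\bar g_d}{y+w_d}.$$
By (22), $\bar g_2>\bar g_1$ for small $y$. At a first point of equality we would have $w_2=2w_1>w_1$. Then $\bar g_2-\bar g_1$ would have positive derivative, which is impossible. Hence $\bar g_2(y)>\bar g_1(y)$ for all $y>0$.

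Fix $p$. By (23), either $b=0$ or $a=0$.

If $b=0$, choose $\tilde p$ with $y_2(\tilde p)=y_1(p)=y$. Since $c<1$,
$$h_1-ay_1-cg_1=g_1(1+y-c)-ay\le\tfrac12f(\tilde p)\le\tfrac12.$$

If $a=0$, choose $\tilde p$ with $g_2(\tilde p)=2g_1(p)$. At equal values of $\bar g$ we have $y_2\ge y_1$. This gives $h_2(\tilde p)\ge2h_1(p)$. It also gives $\ell_2(\tilde p)\le2\ell_1(p)$, because $\ell_d/d$ is the integral of $1/y_d$ with respect to $\bar g_d$, starting from 0. Hence
$$h_1-b\ell_1-cg_1\le\tfrac12f(\tilde p)\le\tfrac12.$$
This completes the proof. ∎

*Proof of Theorem 1:* Put $\Delta_t=u_t^\top(\theta-\hat\theta_0)$. These variables are centered Gaussian with variance $O(1/T_0)$. Given $\hat\theta_0$, the $K_t$ are independent with laws $\mathrm{Bin}(M,Q(R-\Delta_t))$. The joint law of $\hat\theta-\theta$ and $\Gamma$ thus does not depend on $\theta$.

We have $R^2\sim2\log(N/T)$ and $R^2/T_0\to0$. Hence
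$$\mathbb E[K_t]=MQ\Big(R\big/\sqrt{1+\operatorname{Var}\Delta_t}\Big)\to\lambda$$
uniformly in $t>T_0$. This proves the first claim.

Write $\bar\omega(\Delta)=f_M(p(\Delta))$, where $p(\Delta)=MQ(R-\Delta)$ and
$$f_M(p)=\omega(2)+(\omega(0)-\omega(2))(1-p/M)^M+(\omega(1)-\omega(2))\,p(1-p/M)^{M-1}.$$
The functions $pf_M'$ and $p^2f_M''$ are bounded on $[0,M]$, uniformly in $M\ge6$. Since $\omega$ is the score of the limiting Poisson slot, $\lambda f_M'(\lambda)\to\psi(\lambda)$.

The ratio $p'/p$ is the normal hazard rate at $R-\Delta$. It is at most $R+|\Delta|+1$, and it is asymptotic to $R$ at $\Delta=0$. Also $p''=(R-\Delta)p'$. Therefore
$$\bar\omega'(0)\sim\psi(\lambda)R,\qquad\bar\omega''(\Delta)=O\big((R+|\Delta|)^2\big).\tag{26}$$

By (6), $\hat\theta-\theta$ equals $\big(\bar\omega'(0)\sum_tu_tu_t^\top\big)^{-1}$ times
$$\sum_tu_t\big[\omega(K_t)-\bar\omega(\Delta_t)\big]+\sum_tu_t\big[\bar\omega(\Delta_t)-\bar\omega(0)-\bar\omega'(0)\Delta_t\big].$$
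The brackets in the first sum are bounded, centered and uncorrelated. Since $R\Delta_t\to0$ in probability, their variances tend to $\psi(\lambda)$ uniformly in $t$. This sum contributes the covariance
$$\frac{W^{-1}+o(1)}{\psi(\lambda)R^2T}.$$
By (26) and Taylor's theorem, the second sum contributes a term of $L^2$ norm $O(R/T_0)$. By the choice of $T_0$, this is $o(1/(R\sqrt T))$. The second claim follows. ∎
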